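# Heavy Tails and Local Temperatures: Characterizing the Entropy Measures that Explore Efficiently in Maximum Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Peng (2019) asked which properties an entropy measure needs in order to promote effective exploration and learning. We answer this question for finite problems with a necessary and sufficient condition. Consider an agent that follows the maximum entropy policy of its empirical model, using an entropy $G(\sum_a f(p_a))$ and no added bonus. If $f'(p)\ge p^{-\beta}$ near zero for some $\beta>0$, then cooling each state in inverse proportion to its visit count gives regret $\tilde O(\sqrt K)$ over $K$ episodes, with polynomial dependence on the number of states and the horizon. No mixing, coverage or optimistic initialization is required. If the condition fails, no rule for choosing temperatures is efficient, even one that knows the environment. Tsallis and Rényi entropies therefore explore efficiently exactly when their order is below one. Shannon entropy needs exponentially many episodes in the horizon, and orders above one suffer linear regret forever.

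## 1. Introduction

Maximum entropy reinforcement learning (RL) rewards an agent for keeping its policy random. It underlies Soft Actor-Critic (SAC) (Haarnoja et al., 2018), and better exploration is its usual justification. Chen and Peng (2019) extended soft policy iteration to arbitrary entropy measures and built actor-critic algorithms for Tsallis and Rényi entropies of order above one. They left open which entropy measures actually lead to effective exploration and learning.

The prevailing theory suggests that none does. Entropy randomizes one action at a time, and such randomization can take exponentially long to find a distant reward (Osband et al., 2019; O'Donoghue et al., 2020). Efficient algorithms therefore typically attach a bonus or a posterior to every state-action pair.

In this paper we show that the answer changes once each state has its own temperature. The soft Bellman equation then carries the entropy reward of rarely visited states back to the start, and the agent plans to reach them. Whether this succeeds depends on how quickly the probability of an action falls as its estimated value drops. Polynomial decay gives $\sqrt K$ regret on every finite problem. Faster decay cannot be repaired by any choice of temperatures.

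The resulting criterion involves only the slope of the entropy near the boundary of the simplex. It covers non-concave measures such as Rényi entropy. It also reverses, in the worst case, the argument that sparse policies explore more efficiently because they ignore unpromising actions.

## 2. Related Work

This paper draws on three lines of work: general regularizers, exploration by random actions, and visit counts.

Regularized Bellman equations are developed by Lee et al. (2018), Geist et al. (2019) and Chen and Peng (2019). The value of polynomial tails is well known in bandits (Abe and Long, 1999; Zimmert and Seldin, 2021). The closest result in RL is due to Labbi et al. (2026). They obtain polynomial policy gradient bounds for Tsallis orders below one, against exponential bounds for Shannon entropy, by bounding action probabilities through the inverse of $f'$. Roger et al. (2026) use similar probability bounds for average-reward Q-learning, and Ju and Lan (2025) use Tsallis divergences for implicit exploration. Our Lemma 1 is a bound of this known type. However, Labbi et al. assume that every state has positive initial probability, and the guarantees of Ju and Lan depend on mixing parameters. Here the agent must discover how to reach the states, and the negative side is a lower bound against every temperature rule.

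Failures of myopic exploration are studied by Cesa-Bianchi et al. (2017), Osband et al. (2019), O'Donoghue et al. (2020) and Dann et al. (2022). Painter et al. (2023) prove a lower bound for soft tree search at a fixed temperature. Yu et al. (2022) observe that entropy rewards discourage termination. Proposition 2 turns their observation into a lower bound, and Proposition 3 shows that the obstruction persists without terminal states.

Temperatures based on state counts appear in the asymptotic analysis of Singh et al. (2000). Hu et al. (2021) propose the inverse-count temperature for soft Q-learning and evaluate it empirically. The form of our schedule is theirs. Efficient soft planning algorithms such as those of O'Donoghue (2021) and Moulin and Neu (2023) add state-action bonuses. Lee and Oh (2025) show that a bonus inversely proportional to the state-action count suffices, even though it gives only approximate optimism. We borrow that scale and that tolerance. Unlike their bonus, the entropy reward ignores action counts and vanishes for deterministic policies, so a different argument is needed.

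## 3. Preliminaries

This section fixes the learning problem and the family of algorithms to be characterized.

### 3.1 The Reinforcement Learning Problem

There are $S$ states and $A\ge3$ actions. Action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$. It leads to $s'$ with probability $P(s'|s,a)$, and any missing probability is termination. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The discount factor is $\gamma\in[1/2,1)$ and the horizon is $H=1/(1-\gamma)$.

Each episode starts in a fixed state $s^\circ$. After every action the agent records the reward and the next state or termination. If the process has not terminated, an independent coin ends the episode with probability $1-\gamma$. Thus an episode has expected length at most $H$, and its expected total reward is the discounted value $V^\pi(s^\circ)$. The functions $V^\pi$, $V^*$ and $Q^*$ contain no entropy. An agent that follows $\pi_k$ in episode $k$ has regret

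$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(s^\circ)-V^{\pi_k}(s^\circ)\big).$$

A *visit* to $s$ is a step at which the agent acts in $s$. Let $n_k(s,a)$ count the plays of $a$ in $s$ before episode $k$, and let $N_k(s)=\sum_a n_k(s,a)$.

### 3.2 A Maximum Entropy Learning Framework

A *general entropy measure* is a function on distributions over actions of the form

$$\mathcal H(p)=G\Big(\sum_a f(p_a)\Big),$$

as in Salicrú et al. (1993). We assume the following.

- The function $f$ is continuous and strictly concave on $[0,1]$, is $C^1$ on $(0,1]$, and has $f(0)=f(1)=0$. We set $f'(0)=\lim_{p\downarrow0}f'(p)$, which may be infinite.
- The function $G$ is $C^1$ on $[0,Af(1/A)]$, with $G(0)=0$ and $0<g_1\le G'\le g_2$.
- The uniform distribution has entropy $1$. This only fixes the unit of temperature.

Shannon entropy has $f(p)=-p\ln p$ and linear $G$. Tsallis and Rényi entropies of order $q>0$, $q\ne1$, share $f(p)=(p^q-p)/(1-q)$. The former has linear $G$, and the latter has $G(y)=\ln(1+(1-q)y)/((1-q)\ln A)$.

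For $u\in\mathbb R^A$ and a temperature $\alpha>0$, define

$$F_\alpha(u)=\max_p\ \big\{\langle p,u\rangle+\alpha\mathcal H(p)\big\}.$$

Note that $F_\alpha(u)\ge\max_a u_a$.

> **Algorithm 1: Maximum entropy RL from a replay buffer.**
>
> **Input:** an entropy measure, a temperature rule, and an arbitrary initial model with rewards in $[0,1]$.
>
> **For** each episode $k=1,\dots,K$:
> 1. Let $\hat r_k,\hat P_k$ be the empirical rewards and transitions. Use the initial model for untried pairs.
> 2. Obtain temperatures $\alpha_k(s)>0$ from the rule.
> 3. Solve $Q_k=\hat r_k+\gamma\hat P_kV_k$ and $V_k(s)=F_{\alpha_k(s)}(Q_k(s,\cdot))$.
> 4. Let $\pi_k(s,\cdot)$ attain the maximum in $F_{\alpha_k(s)}$. Run $\pi_k$ for one episode and store the transitions.

The backup in step 3 is a monotone $\gamma$-contraction, so the solution is unique and nonnegative. It is the fixed point sought by SAC and by the algorithms of Chen and Peng when networks are replaced by tables and training uses the whole buffer.

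A *temperature rule* is any procedure that selects the vector $\alpha_k$ before episode $k$. It may depend on $S,A,H,K$ and the entire history. In our lower bounds it may also know the true problem.

## 4. A Criterion for Efficient Exploration

Our main result divides all general entropy measures into two classes (see Appendix E for proof).

**Theorem 1.** *Fix $A$ and a general entropy measure. Consider the condition*

$$\text{there is }\beta>0\text{ such that } f'(p)\ge p^{-\beta}\text{ for all sufficiently small }p>0.\tag{1}$$

*(i) Suppose (1) holds. Then there is a constant $C$ such that Algorithm 1 with temperatures*

$$\alpha_k(s)=\frac{2Hc}{c+N_k(s)},\tag{2}$$

*for a suitable $c=c(\mathcal H,S,H,K)$, satisfies*

$$\mathbb E\,\mathrm{Reg}(K)\le\big(SH\ln 2K\big)^C\sqrt K$$

*for every problem, every initial model and every $K$.*

*(ii) Suppose (1) fails. Then no choice of temperature rule and initial model achieves $\mathbb E\,\mathrm{Reg}(K)\le C(SH)^CK^\zeta$ for all problems and all $K$, whatever the constants $C$ and $\zeta<1$.*

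The rate $\sqrt K$ is optimal already for bandits (Auer et al., 2002). So there is no intermediate class: an entropy measure that admits any polynomial guarantee admits the optimal exponent of $K$. For the standard measures, the results below give the following picture.

| Entropy | $f'(p)$ near $0$ | Worst-case regret with the best temperature rule |
|---|---|---|
| Tsallis or Rényi, $q<1$ | order $p^{q-1}$ | $\mathrm{poly}(S,A,H,\ln K)\sqrt K$ |
| Shannon | order $\ln(1/p)$ | linear up to $K=2^{H-2}/H$ |
| Tsallis or Rényi, $q>1$ | bounded | linear for all $K$, once $H$ exceeds a constant |

Both halves of the theorem are quantitative. Call $(\max_bu_b-u_a)/\alpha$ the *scaled gap* of action $a$. Letting $u$, $\alpha$, $a$ and the maximizer $p$ of $F_\alpha(u)$ vary, define the lower and upper *tails*

$$\varphi(x)=\inf\{p_a:\text{scaled gap of }a\le x\},\qquad \bar\varphi(x)=\sup\{p_a:\text{scaled gap of }a\ge x\}.$$

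Both are nonincreasing. Appendix A shows that both are governed by the inverse of $f'$.

## 5. Efficient Exploration with Heavy-Tailed Entropy Measures

We first state a regret bound in terms of the lower tail, and then explain the mechanism behind it.

### 5.1 A Regret Bound for Arbitrary Entropy Measures

The bound needs neither symmetry, nor concavity, nor the form assumed in Subsection 3.2 (see Appendix B for proof).

**Proposition 1.** *Let $\mathcal H$ be any continuous nonnegative function on the simplex with maximum $1$. For $\delta\in(0,1)$, put $\ell=2\ln(18SAHK/\delta)$ and $L=\lceil H\ell\rceil$. Suppose $0<\varphi_0\le\varphi(200SAL^4)$, and use the temperatures (2) with*

$$c=500\,SAL^3\sqrt K/\varphi_0^2 .$$

*Then for every problem and every initial model, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le 12000\,S^2AL^6\sqrt K/\varphi_0^2 .$$

For the two named families the dependence on $A$ is polynomial as well (see Appendix E for proof).

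**Corollary 1.** *For Tsallis entropy of order $q\in(0,1)$, Proposition 1 applies with*

$$\varphi_0=A^{-1}\big(1+200SAL^4/q\big)^{-1/(1-q)}.$$

*For Rényi entropy it applies with $q^{-1}\ln A$ in place of $q^{-1}$ inside the parentheses.*

### 5.2 How Entropy Produces Deep Exploration

Two difficulties separate Proposition 1 from an optimism argument. First, the temperature of a state falls whether or not its optimal action has been tried. Second, where one action dominates, the entropy reward is too small to cover the estimation error.

The heavy tail resolves the first difficulty. On most visits, competing actions are overestimated by only a polynomial multiple of the temperature. The optimal action therefore receives an inverse polynomial share of the visits.

For the second, we divide the well-visited states according to their history. At a *settled* state the agent has almost always played the optimal action. Such a state may earn no entropy reward, but it passes nearly all of its incoming data along the optimal path. A whole stretch of settled states is therefore estimated about as accurately as the action that enters it.

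At any other well-visited state, a second action has been played often. Its value must then be close to optimal, so mixing it in earns a substantial entropy reward. That reward pays for the estimation error of the entire settled stretch that follows. Optimism is thus restored at each unsettled state, and errors do not compound with depth.

## 6. Limits of Maximum Entropy Exploration

The upper tail limits what any temperature rule can achieve. Let $h_0=\mathcal H(0,\tfrac12,\tfrac12,0,\dots,0)>0$ (see Appendix C for proof).

**Proposition 2.** *For every general entropy measure and every $H\ge2$, there is a one-state problem on which every initial model and every temperature rule give*

$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{K-3}{128}\qquad\text{whenever}\qquad 2KH\,\bar\varphi\big((H-1)h_0\big)\le1 .$$

Raising the temperature does not help, because it raises the entropy reward of the familiar actions in the same proportion. The proof bounds each episode separately. It therefore also applies to ensembles that share a buffer and select one member per episode, as in Chen and Peng (2019), using the largest of the members' tails.

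That problem has a terminating action. The next result shows that the failure is not caused by termination (see Appendix D for proof).

**Proposition 3.** *Suppose that for every $\beta>0$ we have $f'(p)\le p^{-\beta}$ for all small $p$. This includes Shannon entropy and all orders $q>1$. Fix $\xi\in(0,1/2)$. For all large $H$ there is a deterministic problem with at most $H+1$ states and no termination that has the following property. If the initial model has the true transitions and zero rewards, every temperature rule gives*

$$\mathbb E\,\mathrm{Reg}(K)\ge K/8\qquad\text{whenever}\qquad 2KH\max\{\bar\varphi(H^\xi),\exp(-H^\xi)\}\le1 .$$

Finally, a heavy tail is not enough without the other ingredients of Proposition 1. The following is the standard argument against myopic exploration, included for completeness (see Appendix D for proof).

**Proposition 4.** *Take any general entropy measure, a large $H$, and the problem and initial model of Proposition 3. Then $\mathbb E\,\mathrm{Reg}(K)\ge K/8$ whenever $2KH\le A^{\lfloor H/2\rfloor}$, in each of these cases:*

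*(a) all states share one temperature in each episode;*

*(b) entropy is used to choose the policy but is omitted from the value backup;*

*(c) $\mathcal H$ is replaced by $\mathcal H-1$, as when regularizing by divergence from the uniform policy.*

## 7. Conclusions

On finite problems, an entropy measure supports efficient maximum entropy RL exactly when its slope grows polynomially at the boundary of the simplex. In that case a temperature based on state counts gives $\sqrt K$ regret. Otherwise no temperature rule is efficient.

The results assume exact planning, and our powers of $S$, $A$ and $H$ are far above the minimax ones. The lower bounds concern the maximum entropy objective itself. They do not exclude Boltzmann policies combined with further devices, such as added bonuses. Whether the same criterion governs continuous actions and function approximation remains open.

## Appendix A

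This appendix collects two facts about the soft maximum.

**Lemma 1.** *Let $\mathcal H$ be a general entropy measure, let $p$ attain $F_\alpha(u)$, and put $g=G'(\sum_af(p_a))$. For $a\ne b$ with $p_b>0$,*

$$\alpha g\,\big(f'(p_a)-f'(p_b)\big)\le u_b-u_a.\tag{3}$$

*Consequently:*

*(i) if $u_a\ge u_b$, then $p_a\ge p_b$;*

*(ii) if $a$ has scaled gap at most $x$, then $f'(p_a)\le x/g_1+f'(1/A)$;*

*(iii) if $a$ has scaled gap at least $x>0$ and $p_a>0$, then $f'(p_a)\ge x/g_2+f'(1)$.*

*Proof.* Moving a little mass from $b$ to $a$ cannot increase the objective, and the one-sided derivative gives (3). Part (i) follows because $f'$ is strictly decreasing. For (ii), choose $b$ with $p_b\ge1/A$. The claim is trivial if $b=a$ and follows from (3) otherwise. For (iii), let $b$ maximize $u$ and apply (3) with $a$ and $b$ exchanged. ∎

**Lemma 2.** *Let $\mathcal H$ be as in Proposition 1. Suppose that $a\ne b$, $x\ge1$, and*

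$$u_b\ge v-\alpha\varphi(x),\qquad u_a\ge v-\alpha(x-1).$$

*Then $F_\alpha(u)\ge v$.*

*Proof.* We may assume that every entry of $u$ is below $v$. Obtain $u'$ from $u$ by lowering entry $a$ by $\alpha$, and let $p'$ attain $F_\alpha(u')$. The scaled gap of $a$ in $u'$ is at most $x$, so $p'_a\ge\varphi(x)$. Hence

$$F_\alpha(u)\ge\langle p',u\rangle+\alpha\mathcal H(p')=F_\alpha(u')+\alpha p'_a\ge u_b+\alpha\varphi(x)\ge v.\qquad∎$$

## Appendix B

This appendix proves Proposition 1.

### B.1 Notation

Fix an optimal action $a^*=a^*(s)$ in each state, and let $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,H]$. Let $m_k(s)$ be the number of visits to $s$ in episode $k$. Put

$$\eta=\frac1{4L},\qquad \rho=\frac{\varphi_0}8,\qquad E=6H^2\sqrt{S\ell},\qquad \varepsilon(n)=\frac E{\sqrt{n+1}},$$

$$U=LE\sqrt{SLK},\qquad X=12SL^2\ell,\qquad R=XHc.$$

We have $2\le H\ell\le L\le2H\ell$, $\ \sum_{j\le K}1/j\le\ell$, and $\gamma^L\le e^{-\ell}\le1/(HK)$. Moreover $10U=60SH^2L^{3/2}\sqrt{\ell K}\le60SHL^3\sqrt K$. The choice of $c$ therefore gives

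$$10U\le\rho\varphi_0Hc,\qquad 2H+E\le AE\sqrt K\le Hc,\qquad c\ge\max\{\ell/\eta^2,\ \ell/\rho\}.\tag{4}$$

Since $\alpha_k\le2H$, both $V_k$ and $Q_k$ take values in $[0,3H^2]$. Also,

$$\alpha_k(s)\ge H\ \text{ if }N_k(s)\le c,\qquad \alpha_k(s)\ge \frac{Hc}{N_k(s)}\ \text{ if }N_k(s)>c.\tag{5}$$

Define

$$y_k(s,a)=\alpha_k(s)+\varepsilon(n_k(s,a)),$$

which is at most $Hc$ by (4). Let $W_k(s)$ be the expected sum of $y_k$ over an episode that starts in $s$ and follows $\pi_k$ in the true problem. Let $Y$ be the sum of $y_k(s_t,a_t)$ over all steps actually taken in the $K$ episodes. Finally, put

$$I_k(s)=\sum_{s',a}n_k(s',a)\hat P_k(s|s',a),\qquad \Pi_k(s,a)=\sum_{i<k}m_i(s)\pi_i(s,a).$$

Thus $I_k(s)$ is the number of recorded transitions into $s$.

### B.2 A Good Event

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $k\le K$ and all $s,a$.*

- **(G1)** *Episode $k$ has at most $L$ steps.*
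- **(G2)** *For all $V\in[0,3H^2]^S$, $\ \big|\hat r_k+\gamma\hat P_kV-r-\gamma PV\big|(s,a)\le\varepsilon(n_k(s,a))$.*
- **(G3)** $\gamma(1-\eta)I_k(s)\le N_k(s)+\ell/\eta$.
- **(G4)** $\Pi_k(s,a)/2-\ell\le n_k(s,a)\le2\Pi_k(s,a)+2\ell$.
- **(G5)** $\sum_{i\le K:\,m_i(s)>0}W_i(s)\le2Y+4LHc$.

*Proof.* (G1) fails with probability at most $Ke^{-\ell}$. Under (G1), all counts are at most $LK$.

For (G2), view the outcomes of each pair as an i.i.d. sequence, and apply Hoeffding's inequality to its first $n$ terms for each $1\le n\le LK$. Except with probability $4SALKe^{-\ell}$, each reward error is at most $\sqrt{\ell/n}$, and the error in the probability of each of the $2^S$ sets of states is at most $\sqrt{S\ell/n}$. Integrating over the level sets of $V$ bounds the left side of (G2) by $4H^2\sqrt{S\ell/n}\le\varepsilon(n)$. For $n=0$ it is at most $4H^2\le E$.

For (G3), each transition into $s$ is followed by a fresh coin, which produces a visit with probability $\gamma$. Hoeffding's inequality gives $N_k(s)\ge\gamma I_k(s)-\sqrt{I_k(s)\ell}$ for all $k,s$, except with probability $SLKe^{-\ell}$. Now use $\sqrt{I\ell}\le\eta\gamma I+\ell/\eta$.

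For the remaining claims, let $Y_j\ge0$ be adapted with conditional means $\mu_j$, and with conditional second moments at most $\sigma\mu_j$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, the process $\exp(\sum_j(\mu_j/2-Y_j)/\sigma)$ is a supermartingale. By Ville's inequality, except with probability $e^{-\ell}$, all partial sums satisfy

$$\sum\mu_j\le2\sum Y_j+2\sigma\ell.\tag{6}$$

If $Y_j\in\{0,1\}$, then $\exp(\sum_j(Y_j\ln2-\mu_j))$ is also a supermartingale. It gives $\sum Y_j\le2\sum\mu_j+2\ell$ with the same failure probability. Applying both bounds to the indicators of playing $a$ in $s$, with $\sigma=1$, proves (G4).

For (G5), let $Y_i$ be the sum of $y_i$ from the first visit to $s$ in episode $i$ to the end of that episode. Set $Y_i=0$ if there is no visit. Condition on the history up to that visit, or up to the end of the episode if there is none. The conditional mean of $Y_i$ is then $\mathbf 1\{m_i(s)>0\}W_i(s)$.

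Writing $Y_i=\sum_tz_t$, we have $Y_i^2\le2\sum_tz_t\sum_{t'\ge t}z_{t'}$. Given the history through the action at step $t$, the inner sum has mean at most $H\cdot Hc$. So (6) applies with $\sigma=2H\cdot Hc$, and (G5) follows.

The total failure probability is at most $9SALKe^{-\ell}\le18SAHKe^{-\ell/2}=\delta$. ∎

The rest of the proof is deterministic and takes place on this event. In the $j$-th episode that visits $s$, we have $N_k(s)\ge j-1$. Hence for nonincreasing $\psi\ge0$,

$$\sum_{k\le K}m_k(s)\,\psi(N_k(s))\le L\sum_{j=0}^{K-1}\psi(j).\tag{7}$$

The same holds for state-action pairs.

### B.3 Bounding Overestimation

**Lemma 4.** *For all $k$ and $s$, we have $V_k(s)\le V^{\pi_k}(s)+W_k(s)$. Moreover $\sum_{k\le K}m_k(s)W_k(s)\le R$.*

*Proof.* By (G2) and $\mathcal H\le1$,

$$V_k(s)\le\sum_a\pi_k(s,a)\big(r+y_k+\gamma PV_k\big)(s,a).$$

Iterating proves the first claim. By (7) and (4),

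$$Y\le LS\sum_{j<K}\frac{2Hc}{c+j}+LSA\sum_{j<K}\frac E{\sqrt{j+1}}\le2LS\ell Hc+2LSAE\sqrt K\le4LS\ell Hc.$$

By (G1) and (G5), the sum in the second claim is at most $L(8LS\ell+4L)Hc\le R$. ∎

### B.4 Bounding Underestimation

We prove three statements by induction on $k$. Each is asserted for all $s$ and $a$.

- $(\mathrm A_k)$ If $N_k(s)>c$, then $n_k(s,a^*)\ge\rho N_k(s)$.
- $(\mathrm B_k)$ $\ n_k(s,a)\Delta(s,a)\le3R$.
- $(\mathrm C_k)$ $\ Q_k(s,a)\ge Q^*(s,a)-\dfrac{10U}{n_k(s,a)+1}\ $ and $\ V_k(s)\ge V^*(s)-\dfrac{10U}{N_k(s)+1}$.

**Lemma 5.** *If $(\mathrm A_i)$ and $(\mathrm C_i)$ hold for all $i<k$, then $(\mathrm A_k)$ and $(\mathrm B_k)$ hold.*

*Proof.* Fix $s$ with $N=N_k(s)>c$, and consider an episode $i<k$. If $N_i(s)\le c$, the scaled gap of $a^*$ in that episode is at most $3H$, by (5). If $N_i(s)>c$, then Lemma 4, $(\mathrm C_i)$, $(\mathrm A_i)$, (4) and (5) give

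$$\max_aQ_i(s,a)-Q_i(s,a^*)\le V_i(s)-Q_i(s,a^*)\le W_i(s)+\frac{10U}{\rho N_i(s)}\le W_i(s)+\alpha_i(s).$$

By Lemma 4, at least half of the $N$ earlier visits to $s$ occur in episodes with $W_i(s)\le2R/N$. Also $\alpha_i(s)\ge\alpha_k(s)\ge Hc/N$. On those visits the scaled gap of $a^*$ is at most

$$\max\{3H,\,2X+1\}\le200SAL^4,$$

so $\pi_i(s,a^*)\ge\varphi_0$. Thus $\Pi_k(s,a^*)\ge\varphi_0N/2$. By (G4) and (4), $n_k(s,a^*)\ge2\rho N-\ell\ge\rho N$, which is $(\mathrm A_k)$.

Now take any $s,a$ and $i<k$. Lemma 4 and $(\mathrm C_i)$ give

$$\pi_i(s,a)\Delta(s,a)\le V^*(s)-V^{\pi_i}(s)\le W_i(s)+\frac{10U}{N_i(s)+1}.$$

Multiply by $m_i(s)$ and sum, using Lemma 4 and (7). This yields $\Pi_k(s,a)\Delta(s,a)\le R+10UL\ell$. By (G4) and $10U\le Hc$,

$$n_k(s,a)\Delta(s,a)\le2R+20UL\ell+2\ell H\le2R+4L\ell Hc\le3R.\qquad∎$$

**Lemma 6.** *$(\mathrm A_k)$ and $(\mathrm B_k)$ imply $(\mathrm C_k)$.*

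*Proof.* Drop the index $k$ from the counts, the temperatures and the empirical model. Put $\nu(s)=n(s,a^*)$. Call $s$ *settled* if $N(s)>c$ and $\nu(s)\ge(1-\eta)N(s)$.

*Step 1: settled states conserve data.* For settled $s$, (4) gives $\ell/\eta\le\eta N(s)$. By (G3) and $\eta\le1/8$,

$$\gamma I(s)\le\frac{1+\eta}{(1-\eta)^2}\,\nu(s)\le\Big(1+\frac1L\Big)\nu(s).\tag{8}$$

On the settled states, define the matrix $J(s,s')=\gamma\hat P(s'|s,a^*(s))$ and the vector $\epsilon(s)=\varepsilon(\nu(s))$. Let $Z=\sum_{t\ge0}J^t\epsilon$ there, and let $Z=0$ on all other states. Thus $Z$ is the estimation error accumulated along the optimal policy until it leaves the settled states.

By (8), $\nu^\top J\le(1+1/L)\nu^\top$ entrywise. By Cauchy–Schwarz, $\nu^\top\epsilon\le E\sqrt{SLK}=U/L$. For the terms with $t\ge L$ we use instead $J^t\epsilon\le\gamma^tE$ and $\sum_s\nu(s)\le LK$. Therefore

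$$\nu^\top Z\le\frac UL\sum_{t<L}\Big(1+\frac1L\Big)^t+LKEH\gamma^L\le2U+LE\le3U.\tag{9}$$

*Step 2: a candidate lower bound.* Put $\underline V=\max\{V^*-Z,0\}$ and $\underline Q=\hat r+\gamma\hat P\underline V\ge0$. Applying (G2) to $V^*$ gives

$$\underline Q(s,a)\ge Q^*(s,a)-\varepsilon(n(s,a))-\gamma\hat PZ(s,a).\tag{10}$$

For any pair with $n=n(s,a)\ge1$, we have $n\hat P(s'|s,a)\le I(s')$. So (8) and (9) imply

$$n\,\gamma\hat PZ(s,a)\le\sum_{s'}\gamma I(s')Z(s')\le\tfrac92U.$$

Also $n\,\varepsilon(n)\le E\sqrt{LK}\le U/2$. Substituting in (10) and using $1/n\le2/(n+1)$ gives

$$\underline Q(s,a)\ge Q^*(s,a)-\frac{10U}{n(s,a)+1}.\tag{11}$$

This also holds when $n(s,a)=0$, since $10U\ge H$.

*Step 3: the candidate is a subsolution.* We show that $F_{\alpha(s)}(\underline Q(s,\cdot))\ge\underline V(s)$ for every $s$. There are three cases.

If $s$ is settled, then (10) gives

$$\underline Q(s,a^*)\ge V^*(s)-\epsilon(s)-(JZ)(s)=V^*(s)-Z(s).$$

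Together with $\underline Q\ge0$, this proves the claim.

If $N(s)\le c$, choose a distribution of entropy $1$. Then $F_{\alpha(s)}(\underline Q(s,\cdot))\ge\alpha(s)\ge H\ge V^*(s)$.

Otherwise $N=N(s)>c$, and some $a\ne a^*$ has $n(s,a)>\eta N/A$. By (11), $(\mathrm B_k)$ and (5),

$$\underline Q(s,a)\ge V^*(s)-\frac{3R+10U}{n(s,a)}\ge V^*(s)-\frac{16LAR}{N}\ge V^*(s)-16LAX\,\alpha(s).$$

Here $16LAX\le192SAL^4\le200SAL^4-1$. By (11), $(\mathrm A_k)$, (4) and (5),

$$\underline Q(s,a^*)\ge V^*(s)-\frac{10U}{\rho N}\ge V^*(s)-\varphi_0\,\alpha(s).$$

Lemma 2, with $x=200SAL^4$, now gives $F_{\alpha(s)}(\underline Q(s,\cdot))\ge V^*(s)$.

*Step 4: conclusion.* The soft backup is a monotone contraction, so Step 3 implies $V_k\ge\underline V$ and $Q_k\ge\underline Q$. The first part of $(\mathrm C_k)$ follows from (11). For the second, $Z(s)=0$ unless $s$ is settled. In that case (9) gives $Z(s)\le3U/\nu(s)\le10U/(N(s)+1)$. ∎

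### B.5 The Regret

The hypothesis of Lemma 5 is empty for $k=1$, so Lemmas 5 and 6 give $(\mathrm C_k)$ for all $k\le K$. Every episode visits $s^\circ$, so $m_k(s^\circ)\ge1$ and $N_k(s^\circ)\ge k-1$. By Lemma 4,

$$\mathrm{Reg}(K)\le\sum_{k\le K}\Big(W_k(s^\circ)+\frac{10U}{k}\Big)\le R+10U\ell\le2R\le24SL^3c.$$

Substituting $c$ proves Proposition 1. ∎

## Appendix C

This appendix proves Proposition 2.

*Proof.* There is one state. Action 1 gives a Bernoulli$(1/2)$ reward and terminates. Every other action gives reward zero and returns to the state. Then $V^*=1/2$, and $\mathbb E\,\mathrm{Reg}(K)$ is half the expected number of episodes in which action 1 is not played.

Suppose that action 1 has been played and has returned only zeros. Then $Q_k(1)=0\le Q_k(a)$ for all $a$, so $\pi_k(1)\le\pi_k(a)$ by Lemma 1(i). From any such point, the probability that action 1 is next played before a given other action is at most $1/2$.

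Suppose in addition that actions 2 and 3 are in the buffer. Then $Q_k(2)=Q_k(3)=\gamma V_k$. Mixing them equally shows $V_k\ge\gamma V_k+\alpha_kh_0$, so $V_k\ge Hh_0\alpha_k$. The scaled gap of action 1 is therefore at least $(H-1)h_0$, whatever $\alpha_k$ is. So action 1 is played in the episode with probability at most

$$\tau=H\bar\varphi\big((H-1)h_0\big).$$

Consider six events concerning the plays of action 1:

1. The first play returns reward 1.
2. A second play occurs, with no play of action 2 since the first.
3. The second play returns reward 1.
4. A third play occurs, with no play of action 3 since the second.
5. The third play returns reward 1.
6. A fourth play occurs within the first $K$ episodes.

Given that none of the earlier events occurs, each has probability at most $1/2$. For events 2 and 4 this is the comparison above. For event 6, the third play ends an episode with actions 2 and 3 already in the buffer, and $K\tau\le1/2$.

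Hence, with probability at least $1/64$, action 1 is played at most three times. This gives $\mathbb E\,\mathrm{Reg}(K)\ge(K-3)/128$. ∎

For Shannon entropy, $h_0=\ln2/\ln A$ and $\bar\varphi(x)\le A^{-x}$, so the bound holds for $K\le2^{H-2}/H$. If $f'(0)$ is finite, Lemma 1(iii) gives $\bar\varphi(x)=0$ for all large $x$. The bound then holds for every $K$ once $H$ is large. This justifies the last two rows of the table.

## Appendix D

This appendix proves Propositions 3 and 4, which use the same problem.

Let $m=\lfloor H/2\rfloor$ and $d=\lceil\log_2(m+1)\rceil$. The problem has chain states $s_0=s^\circ,s_1,\dots,s_m$ and $m$ further states. The latter are the internal nodes of a binary tree of depth $d$ whose leaves are the chain states.

- At $s_i$ with $i<m$, action 1 leads to $s_{i+1}$, and all other actions lead to $s_0$.
- At $s_m$, action 1 is the *target*. It gives reward 1 and leads to $s_0$. All other actions lead to the root of the tree.
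- At an internal node, action 1 leads to one child, and all other actions lead to the other child.

All other rewards are zero. We have $V^*(s^\circ)\ge\gamma^m\ge1/2$.

Until the target is played, the empirical model has the true transitions and zero rewards. Suppose that every policy the algorithm can produce from this model plays the target in an episode with probability at most $\tau$, where $H\tau\le1/4$. Each such policy has true value at most $H\tau$. If $2K\tau\le1$, the target is never played with probability at least $1/2$. Therefore $\mathbb E\,\mathrm{Reg}(K)\ge K/8$, and it remains only to bound $\tau$.

*Proof of Proposition 3.* Fix arbitrary temperatures $\alpha(s)>0$, and let $V,Q,\pi$ be the soft solution of the zero-reward model. Put $M=\max_sV(s)>0$, $v_i=V(s_i)$ and $\omega=H^{-1/2}$. Note that $V(s)\ge\gamma V(s')$ whenever $s'$ is a successor of $s$.

*Case 1: $v_0\le(1-\omega)M$.* Every state is within $d$ steps of the root. Hence

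$$Q(s_m,2)=Q(s_m,3)\ge\gamma^{d+1}M\ge\Big(1-\frac{d+1}H\Big)M.$$

Mixing these two actions and using $v_m\le M$ gives $\alpha(s_m)\le(d+1)M/(Hh_0)$. Since $Q(s_m,1)\le(1-\omega)M$, the scaled gap of the target is at least

$$h_0\Big(\frac{\sqrt H}{d+1}-1\Big)\ge H^\xi$$

for large $H$. So the target is played with probability at most $H\bar\varphi(H^\xi)$.

*Case 2: $v_0>(1-\omega)M$.* Every chain state has $s_0$ as a successor, so $(1-2\omega)M\le v_i\le M$. For $i<m$, let $p_i=1-\pi(s_i,1)$.

Choose $\theta\in(1/2,1)$ with $1-1/(2\theta)>\xi$. Below, the positive constants $C_j$ depend only on $\mathcal H$ and $\theta$. The hypothesis on $f'$ gives $f(p)\le C_1p^\theta$, and concavity gives $f(1-p)\le|f'(1)|p$. Hence $\mathcal H(\pi(s_i,\cdot))\le C_2p_i^\theta$. We claim that

$$v_i-\gamma v_{i+1}\le C_3\,\omega Mp_i^\theta.\tag{12}$$

The left side is always at most $3\omega M$, which proves (12) when $p_i\ge1/4$. If $p_i<1/4$, action 1 has the largest value by Lemma 1(i). Inequality (3), with $a=2$ and $b=1$, gives

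$$\alpha(s_i)\,g_1\big(f'(1/4)-f'(3/4)\big)\le\gamma(v_{i+1}-v_0)\le\omega M.$$

Since $v_i\le\gamma v_{i+1}+\alpha(s_i)\mathcal H(\pi(s_i,\cdot))$, (12) follows.

On the other hand, for large $H$,

$$\sum_{i<m}(v_i-\gamma v_{i+1})=v_0-v_m+\frac1H\sum_{i=1}^mv_i\ge\Big(-\omega+\frac mH(1-2\omega)\Big)M\ge\frac M4.$$

Thus $\sum_ip_i^\theta\ge\sqrt H/(4C_3)$. By Jensen's inequality,

$$\sum_{i<m}p_i\ge m\Big(\frac1m\sum_{i<m}p_i^\theta\Big)^{1/\theta}\ge C_4H^{1-1/(2\theta)}\ge H^\xi$$

for large $H$. The first arrival at $s_m$ requires an unbroken run from $s_0$. Each run succeeds with probability at most $\prod_i(1-p_i)\le\exp(-H^\xi)$, and the expected number of runs is at most $H$.

In both cases we may take $\tau=H\max\{\bar\varphi(H^\xi),\exp(-H^\xi)\}$. By Lemma 1(iii) and the hypothesis on $f'$, the tail $\bar\varphi$ decays faster than every power. So $H\tau\le1/4$ for large $H$. ∎

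*Proof of Proposition 4.* In the zero-reward model, $V$ is the constant $H\alpha$ in case (a) and is zero in cases (b) and (c). All actions therefore have equal values, and the policy is uniform by Lemma 1(i). A run from $s_0$ reaches $s_m$ with probability at most $A^{-m}$, so we may take $\tau=HA^{-m}$. ∎

## Appendix E

This appendix proves Theorem 1 and Corollary 1.

*Proof of Theorem 1.* (i) Suppose $f'(p)\ge p^{-\beta}$ for $p\le p_0$. Lemma 1(ii) gives

$$\varphi(x)\ge\min\Big\{p_0,\ \big(x/g_1+|f'(1/A)|\big)^{-1/\beta}\Big\}.$$

Apply Proposition 1 with $\delta=1/(2K)$. Then $L$ and $1/\varphi_0$ are bounded by polynomials in $S$, $H$ and $\ln2K$. The failure event adds at most $H$ to the expected regret.

(ii) If (1) fails, then for each integer $j\ge1$ there are arbitrarily small $p$ with $f'(p)<p^{-1/j}$. Choose one, $p_j$, such that $t_j=p_j^{-1/j}\ge j$. Put

$$H_j=2+\frac{g_2}{h_0}\big(t_j+|f'(1)|\big)=O(t_j).$$

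By Lemma 1(iii), any action with positive probability $p_a$ and scaled gap at least $(H_j-1)h_0$ has $f'(p_a)\ge t_j>f'(p_j)$. Therefore

$$\bar\varphi\big((H_j-1)h_0\big)\le p_j=t_j^{-j}.$$

Proposition 2 gives expected regret at least $(K_j-3)/128$ with $S=1$ and $K_j=\lfloor t_j^j/(2H_j)\rfloor$. As $j\to\infty$, $K_j$ exceeds every fixed power of $H_j$. This contradicts any bound $CH_j^CK_j^\zeta$ with $\zeta<1$. ∎

*Proof of Corollary 1.* For both entropies, $f'(p)=(qp^{q-1}-1)/(1-q)$.

For Tsallis entropy we may take $1/g_1=(A^{1-q}-1)/(1-q)$. If action $a$ has scaled gap at most $x$, Lemma 1(ii) gives $qp_a^{q-1}\le A^{1-q}(x+q)$. That is,

$$\varphi(x)\ge A^{-1}(1+x/q)^{-1/(1-q)}.$$

For Rényi entropy, $G'=1/(\ln A\sum_ap_a^q)$, so we may take $1/g_1=A^{1-q}\ln A$. The same computation gives the bound with $x\ln A$ in place of $x$. Setting $x=200SAL^4$ completes the proof. ∎
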